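\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{The Effective Sample Size for Covariance Estimation from High Frequency Data with Asynchronous Trades, Noise and Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Portfolio design needs a covariance estimate that gives the variance of every portfolio with small relative error. With high frequency data this is hindered by asynchronous trading, microstructure noise and jumps. Classical efficiency theory holds the covariance matrix fixed, so it does not say how much data is needed when assets are numerous and some portfolios are almost riskless.

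We answer this question, up to logarithmic factors, for every covariance matrix and all Poisson trading rates and noise levels. A Riccati equation defines an effective sample size $m$, and the minimax relative error for $N$ assets and $k$ jumps is $\sqrt{N/m}+k/m$. An adaptive estimator built on Kalman smoothing attains this rate. The main step shows that asynchronous trading acts like additional observation noise. It determines the Fisher information in every direction to within a factor $\sqrt{\log n}$, where $n$ is the expected number of trades, and this factor cannot be improved.
\end{abstract}

\section{Introduction}
An investor who minimizes the risk $w^T\Gamma w$ over portfolio weights $w$ has to work with an estimate $\hat\Gamma$ of the return covariance $\Gamma$. The optimizer seeks out portfolios of low variance, so the error that matters is the relative one,
\begin{equation}\label{loss}
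d(\hat\Gamma,\Gamma)=\sup_{w\ne0}\frac{|w^T(\hat\Gamma-\Gamma)w|}{w^T\Gamma w}.
\end{equation}
If $d(\hat\Gamma,\Gamma)\le\epsilon<1$, the chosen portfolio has at most $(1+\epsilon)/(1-\epsilon)$ times the optimal variance, whatever the constraints. With $m\ge N$ independent Gaussian return vectors on $N$ assets, the best possible error is of order $\sqrt{N/m}$ for every $\Gamma$.

High frequency data do not come as such vectors. Assets trade at different times, trade prices contain microstructure noise, and prices jump. One family of estimators works with two assets at a time \cite{HY,FLY}. Another treats the efficient price as a hidden state and applies the Kalman smoother to all assets together \cite{CPA,SX}. Ho and Xin \cite{HX} added sparse jumps to the second approach. In their simulations $\Gamma$ is a five factor matrix plus a small multiple of the identity, and the Kalman methods give less risky portfolios than the pairwise methods even when there are no jumps. This raises a basic question. For a given $\Gamma$, how many clean return vectors is a record of trades worth?

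Earlier theory covers other regimes. With one asset, noise reduces $n$ trades to about $\sqrt n$ effective observations \cite{GJ,Reiss}. For fixed $N$, $\Gamma$ and positive noise levels, Bibinger, Hautsch, Malec and Rei\ss\ \cite{BHMR} found the efficiency bound and showed that asynchronous trading has no asymptotic effect; see also \cite{Holtz}. For two assets without noise, Ogihara \cite{Ogihara} obtained the efficiency bound in terms of limiting traces of random matrices. High dimensional rates are known for sparse $\Gamma$ in absolute norms \cite{WZ,TWZ}. Koike \cite{Koike} proved a limit theorem under irregular sampling, noise and jumps, and Jacod and Rei\ss\ \cite{JR} gave a minimax bound for one asset with jumps and no noise. These results do not determine \eqref{loss} when $\Gamma$ is large and ill conditioned.

In this paper we compute an effective sample size $m$ from $\Gamma$, the trading rates and the noise variances. We show that, once $m\ge C(N+k)$, the minimax value of \eqref{loss} near $\Gamma$ in the presence of $k$ jumps lies between
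\begin{equation}\label{main}
c\left(\frac{\sqrt{N/m}}{(\log n)^{1/4}}+\frac{k/m}{(\log n)^{3/2}}\right)
\quad\text{and}\quad
C\left(\sqrt{\frac Nm}+\frac km\log\frac{em}{k}\right).
\end{equation}
Here $n$ is the expected number of trades. Throughout, $c$ and $C$ are positive absolute constants. Nothing is assumed about $\Gamma$ beyond positive definiteness. It turns out that asynchronous trading alone can reduce $m$ by an unbounded factor, and that observing more assets can undo this loss.

The equation defining $m$ is a continuous time form of the modified Riccati equation, which is used in control to bound the mean error of a Kalman filter with randomly arriving observations \cite{Sinopoli,Gupta}. Similar equations approximate learning curves in Gaussian process regression \cite{Sollich}. The main work here is a converse, valid in every dimension: the data contain little more information than this equation indicates. It rests on an inequality for Poisson samples of an arbitrary Gaussian process (Lemma \ref{cavity}).

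Section 2 gives the model and defines $m$. Section 3 states the information bounds, and section 4 describes the estimator. Section 5 works out examples and section 6 concludes. The proofs are in the appendix.

\section{High Frequency Return Modeling}
We use a continuous time version of the model in \cite{HX}, with zero drift. On $[0,T]$ the efficient log prices are $X(t)+J(t)$, where
\[
X(t)=X(0)+\Gamma^{1/2}B(t)
\]
and $B$ is a standard Brownian motion in $\mathbb R^N$. A trade of asset $i$ at time $t$ has log price
\[
Y_i(t)=X_i(t)+J_i(t)+W_i(t).
\]
Our assumptions are these:
\begin{itemize}
\item Asset $i$ trades at the times of a Poisson process of known rate $\lambda_i>0$. The set of all trades $(i,t)$ is denoted by $\tau$, and $n=T\sum_i\lambda_i$.
\item Each trade has its own noise $W_i(t)\sim\mathcal N(0,\sigma_i^2)$, with $\sigma_i\ge0$. The noise terms, the Poisson processes and $B$ are independent.
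\item $J$ is piecewise constant with at most $k$ jump times. A jump may have any size and involve any set of assets.
\item Jumps may depend on $\tau$ and on past prices. Precisely, $B,W,J$ are adapted to a filtration $(\mathcal F_t)$ with $\tau$ measurable at time $0$. Given $\tau$, the noise and the increments of $B$ after time $t$ are independent of $\mathcal F_t$.
\end{itemize}
Since $X(0)$ is unknown, the data are $\tau$ and the \emph{returns}, that is, the differences between log prices of the same asset.

\subsection{Effective Noise and Effective Sample Size}
\begin{prop}\label{fixed}
There is a unique pair of positive definite matrices $(P,\Sigma)$, with $\Sigma$ diagonal, such that
\begin{equation}\label{riccati}
P\Sigma^{-1}P=\Gamma,\qquad \lambda_i\Sigma_{ii}=\sigma_i^2+P_{ii}\quad(1\le i\le N).
\end{equation}
Solving the two equations in turn converges geometrically to this pair. If $\Gamma'\preceq a\Gamma$ with $a\ge1$, then $\Sigma(\Gamma')\preceq a\Sigma(\Gamma)$.
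\end{prop}

The first equation gives the steady state error $P$ of a Kalman filter that observes $X$ continuously in white noise of covariance $\Sigma$. The second adds this tracking error to the noise of each trade. In particular $\Sigma$ is positive even when there is no microstructure noise.

\begin{definition}
Let $\omega_1\le\dots\le\omega_N$ be the square roots of the eigenvalues of $\Sigma^{-1}\Gamma$. The \textbf{effective sample size} is $m=T\omega_1$.
\end{definition}

We write $w_1,\dots,w_N$ for corresponding eigenvectors, chosen so that $w_j^T\Gamma w_l$ is $1$ for $j=l$ and $0$ otherwise. The value of portfolio $w_j$ needs a time $1/\omega_j$ to move by as much as its tracking error.

\section{Limits on Estimation of $\Gamma$}
\subsection{Fisher Information}
For a symmetric matrix $H$, let $\mathcal I(H)$ be the Fisher information at $\epsilon=0$ of the family $\Gamma+\epsilon H$, with no jumps and known noise variances. Define
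\[
\mathcal J(H)=\frac T4\sum_{j,l}\frac{\omega_j\omega_l}{\omega_j+\omega_l}\,(w_j^THw_l)^2 .
\]
This is the asymptotic information of the white noise model in \cite{BHMR}, with its noise covariance replaced by $\Sigma$.

\begin{theorem}\label{info}
If $m\ge2$, then for every symmetric $H$
\[
c\,\mathcal J(H)\le\mathcal I(H)\le C\sqrt{\log n}\;\mathcal J(H).
\]
Each bound is attained, up to a constant, by examples with $n\to\infty$.
\end{theorem}

The proof is in Appendices \ref{appLow} and \ref{appUp}. The logarithm comes from rare, nearly simultaneous trades of closely related assets.

\subsection{Minimax Lower Bound}
\begin{theorem}\label{lower}
Let $m\ge2$. For every estimator $\hat\Gamma$ there are a covariance $\Gamma'$ with $\frac12\Gamma\preceq\Gamma'\preceq\frac32\Gamma$ and a jump process with at most $k$ jump times under which
\[
d(\hat\Gamma,\Gamma')\ge c\min\left\{1,\ \sqrt{\frac{N}{m\sqrt{\log n}}}+\frac{k}{m\sqrt{\log n}\,\log(k+2)}\right\}
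\]
with probability at least $3/8$.
\end{theorem}

The proof is in Appendix \ref{appMinimax}. It also shows that jumps in a single asset are enough when half of the $\omega_j$ are of order $\omega_1$, as in the factor model of section 5.

\section{Kalman Smoothing Approach to Estimation of $\Gamma$}
Like the EM algorithms in \cite{CPA,HX}, our estimator alternates between smoothing and updating the covariance. It smooths only one low frequency sine coefficient in each block of time (such coefficients were introduced in \cite{Reiss}). The blocks are long enough that little information about these coefficients is missing.

\subsection{A Single Pass}
For a frequency $0<\nu\le\min_i\lambda_i$ and a current iterate $\Gamma^\circ$, define the working covariance
\[
G=G_\nu(\Gamma^\circ)=\Gamma^\circ+\nu^2\Sigma(\Gamma^\circ).
\]
The \emph{working model} has covariance $G$, noise variances $\sigma_i^2$ and no jumps. Cut a time window into as many blocks of length $\Delta=C_0/\nu$ as fit, say $\ell$. The absolute constant $C_0$ is fixed in Appendix \ref{appAlg}. For the block $b$ starting at $t_b$, put
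\[
\varphi_b(t)=\sqrt{2/\Delta}\,\sin\bigl(\pi(t-t_b)/\Delta\bigr),\qquad
Z_b=G^{-1/2}\int_{t_b}^{t_b+\Delta}\varphi_b\,dX .
\]

Split the trades into two halves $a=1,2$ by fair coin tosses. Let $z_{b,a}$ and $R_{b,a}$ be the conditional mean and covariance of $Z_b$ in the working model, given the returns formed from half $a$ inside block $b$. The mean is linear in these returns. Without jumps it therefore has the form
\[
z_{b,a}=\int\Psi_{b,a}(t)\,G^{-1/2}dX(t)+\text{a linear function of the noise},
\]
with known matrices $\Psi_{b,a}(t)$. Define
\[
\mathcal L(H)=\frac1{2\ell}\sum_{b=1}^{\ell}\int\bigl(\Psi_{b,1}H\Psi_{b,2}^T+\Psi_{b,2}H\Psi_{b,1}^T\bigr)dt .
\]

\begin{algorithm}[H]
\caption{Single pass with working covariance $G$}\label{pass}
\begin{algorithmic}
\STATE Compute all $z_{b,a}$ by Kalman smoothing
\STATE Choose a set $\mathcal D$ of $k$ blocks that minimizes
\[
\rho(\mathcal D)=\max_{|\mathcal S|\le k,\ \mathcal S\cap\mathcal D=\emptyset}\Bigl\|\sum_{b\in\mathcal S}\bigl(z_{b,1}z_{b,1}^T+z_{b,2}z_{b,2}^T\bigr)\Bigr\|
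\]
\STATE Set $S=\frac1{2\ell}\sum_{b\notin\mathcal D}\bigl(z_{b,1}z_{b,2}^T+z_{b,2}z_{b,1}^T\bigr)$
\STATE Return $\hat\Gamma=G^{1/2}\mathcal L^{-1}(S)G^{1/2}$
\end{algorithmic}
\end{algorithm}

Here $\|\cdot\|$ is the spectral norm. Multiplying the two halves removes the noise bias. The choice of $\mathcal D$ follows the resilience principle of \cite{SCV}.

\subsection{The Adaptive Algorithm}
We start from a crude bracket $\Gamma_0/\kappa\preceq\Gamma\preceq\Gamma_0$ with $\kappa\ge2$ and shrink it geometrically, as in the recursive preconditioning of \cite{KLSU}. Let $r=\lceil\log_2\kappa\rceil$ and divide $[0,T/2]$ into $r$ equal windows.

\begin{algorithm}[H]
\caption{Estimation of $\Gamma$}\label{full}
\begin{algorithmic}
\FOR{$\nu=\min_i\lambda_i,\ \frac12\min_i\lambda_i,\ \frac14\min_i\lambda_i,\dots$}
\FOR{$j=1,\dots,r$}
\STATE Run Algorithm \ref{pass} on window $j$ with $G=G_\nu(\Gamma_{j-1})$
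\STATE Set $\Gamma_j=\hat\Gamma+G/8$
\ENDFOR
\STATE Run Algorithm \ref{pass} on $[T/2,T]$ with $G=G_\nu(\Gamma_r)$
\STATE If $G\preceq8\hat\Gamma$, stop and return $\hat\Gamma$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A value of $\nu$ for which some step is undefined is skipped. If a window holds no more than $k$ blocks, the algorithm stops and returns $\Gamma_0$.

\begin{theorem}\label{upper}
Let $x\ge1$ and $m\ge Cr^3(N+k+x+\log r)$. With probability at least $1-e^{-x}$, the output of Algorithm \ref{full} satisfies
\[
d(\hat\Gamma,\Gamma)\le C\left(\sqrt{\frac{N+x}{m}}+\frac km\log\frac{em}k\right),
\]
where the last term is zero for $k=0$. This remains true if the actual noise variances are unknown and at most $\sigma_i^2$.
\end{theorem}

The proof is in Appendix \ref{appAlg}. The algorithm does not need to know $m$.

\begin{corr}
Let $m\ge C(N+k)$. Consider the infimum of the errors $d(\hat\Gamma,\Gamma')$ that can be guaranteed with probability $3/4$, over all $\frac12\Gamma\preceq\Gamma'\preceq\frac32\Gamma$ and all jump processes with at most $k$ jump times. It lies between the two quantities in \eqref{main}.
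\end{corr}
\begin{proof}
The lower bound follows from Theorem \ref{lower}, since $k\le m\le n$. By Proposition \ref{fixed}, each $\Gamma'$ has effective sample size at least $m/\sqrt3$. Apply Theorem \ref{upper} with $\Gamma_0=\frac32\Gamma$, $\kappa=3$ and $x=2$.
\end{proof}

\begin{remark}
Knowing each $\Gamma_{ii}$ to within a fixed power of $n$ gives a bracket with $r=O(\log n)$ (Appendix \ref{appFix}). The choice of $\mathcal D$ is a combinatorial search, and we do not claim a fast implementation of it. The other steps are linear algebra and the iteration of Proposition \ref{fixed}.
\end{remark}

\section{Examples}
Let all assets have the same rate $\lambda$ and noise variance $\sigma^2$, and let $\delta$ be the smallest eigenvalue of $\Gamma$. If all diagonal entries of $\Gamma^{1/2}$ are of order $\beta$, then Appendix \ref{appFix} gives
\begin{equation}\label{explicit}
m\asymp\frac{\lambda T\sqrt\delta}{\beta+\sigma\sqrt\lambda}.
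\end{equation}
An upper bound $\beta$ on these entries gives the corresponding lower bound on $m$. For $N=1$ we recover the orders $n$ without noise and $\sqrt n$ with noise.

\subsection{Ill Conditioned Correlation Matrices}
Let $\Gamma$ have unit diagonal and let $\sigma=0$. Then $(\Gamma^{1/2})_{ii}\le1$, so $m\ge c\lambda T\sqrt\delta$. This order is attained when two assets have correlation $1-\delta$ and the rest are independent. Up to logarithms, a fixed small relative error therefore takes
\[
(N+k)/\sqrt\delta
\]
trades per asset in the worst case. For synchronous data without noise or jumps, order $N$ observations suffice for every $\delta$.

\subsection{Factor Models}
Let $\Gamma=FF^T+\delta I$, the form simulated in \cite{HX}. Suppose $F$ has $q\le N/2$ columns, its rows have norm of order one, and the eigenvalues of $F^TF$ are of order $N/q$. Since $(FF^T)^{1/2}=F(F^TF)^{-1/2}F^T$, we have $\beta\asymp\sqrt\delta+\sqrt{q/N}$. Hence
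\[
m\asymp\lambda T\left(1+\frac{q}{N\delta}+\frac{\lambda\sigma^2}{\delta}\right)^{-1/2}.
\]
The middle term is the cost of asynchronous trading. It is bounded once $N\ge q/\delta$.

\subsection{Pairwise Methods}
By the Cauchy--Schwarz inequality in the basis $(w_j)$,
\[
\sup_H\frac{(w^THw)^2}{\mathcal J(H)}=\frac{8\,(w^T\Gamma w)(w^TPw)}{T}.
\]
Take $\Gamma=(1-\delta)\mathbf1\mathbf1^T+\delta I$ with $\delta\le1/2$, $N\ge1/\delta$, $\sigma=0$ and $\lambda T\sqrt\delta\ge2$. Let $w=e_1-e_2$. By Theorem \ref{info}, the Cram\'er--Rao bound for $\log(w^T\Gamma w)$ is at most $C/(\lambda T)$. A pairwise method estimates this quantity from assets 1 and 2 alone. For those data the bound is at least $c/(\lambda T\sqrt{\delta\log(\lambda T)})$. The loss of efficiency is thus unbounded, however the pairwise estimates are formed.

\section{Conclusion}
Up to logarithms, the effect of asynchronous trading, noise and jumps on the relative error is governed by one number $m$, obtained from \eqref{riccati}. Asynchronous trading acts as extra noise, and in the worst case each jump acts as one outlier among $m$ observations. In particular, a bounded number of jumps per asset leaves the upper bound $\sqrt{N/m}$ unchanged.

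The logarithmic gaps in \eqref{main} remain open, and our constants are far too large to guide an implementation. We have also assumed a constant covariance and trading times that are independent of the diffusion. It would be useful to treat trading probabilities that depend on the price innovation, as in the simulations of \cite{HX}.

\appendix
\begin{center}{\bf APPENDIX}\end{center}

\section{Solution of the Riccati Equation}\label{appFix}
\begin{proof}[Proof of Proposition \ref{fixed}]
The unique positive definite solution of $P\Sigma^{-1}P=\Gamma$ is the geometric mean
\[
\Gamma\#\Sigma=\Sigma^{1/2}(\Sigma^{-1/2}\Gamma\Sigma^{-1/2})^{1/2}\Sigma^{1/2}.
\]
It is monotone and homogeneous of degree $1/2$ in each argument \cite[Ch.~4]{Bhatia}. Define a map on positive diagonal matrices by $\Phi_\Gamma(\Sigma)_{ii}=(\sigma_i^2+(\Gamma\#\Sigma)_{ii})/\lambda_i$. It is monotone, and $\Phi_\Gamma(a\Sigma)\preceq\sqrt a\,\Phi_\Gamma(\Sigma)$ for $a\ge1$. It is therefore a contraction with constant $1/2$ in the complete metric $\max_i|\log(\Sigma_{ii}/\Sigma'_{ii})|$. This gives existence, uniqueness and convergence.

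By monotone iteration, $\Phi_\Gamma(D)\preceq D$ implies $\Sigma(\Gamma)\preceq D$, and likewise with both inequalities reversed. If $\Gamma'\preceq a\Gamma$, then $\Phi_{\Gamma'}(a\Sigma(\Gamma))\preceq a\Sigma(\Gamma)$, which proves the last claim.
\end{proof}

To obtain \eqref{explicit}, apply the same comparison to $D=a^2I$, where $\lambda a^2=\sigma^2+a\beta$ and $\beta$ is the largest or smallest diagonal entry of $\Gamma^{1/2}$.

Rescaling individual assets changes neither the loss \eqref{loss} nor the $\omega_j$. In proving Theorems \ref{info} and \ref{lower} we may therefore take $\Sigma=I$. Writing $Q=\Gamma^{1/2}$, we then have
\begin{equation}\label{normal}
dX=Q\,dB,\qquad Q_{ii}+\sigma_i^2=\lambda_i,
\end{equation}
and $Q$ has eigenvalues $\omega_j$ with orthonormal eigenvectors $q_j=\omega_jw_j$. In particular $\omega_1\le\min_i\lambda_i$ and $\omega_N\le\sum_i\lambda_i$. It follows that $m\le n$ and
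\[
(m/n)^2\operatorname{diag}(\Gamma)\preceq\Gamma\preceq N\operatorname{diag}(\Gamma),
\]
which gives the bracket mentioned in section 4.

\section{Lower Bound on the Information}\label{appLow}
In this appendix and the next there are no jumps. For $f\in L^2([0,T];\mathbb R^N)$, let $\mathcal Af$ be the vector of noise free returns of the path $Q\int_0^tf$. Let $V$ be the covariance of the returns given $\tau$, and put $M=\mathcal A^*V^{-1}\mathcal A$. Then
\[
\ip f{Mf}=\|f\|^2-\Var\Bigl(\int f^TdB\ \Big|\ \tau,\text{ returns}\Bigr).
\]
Thus $0\preceq M\preceq I$, $\tr M\le|\tau|$, and $M$ increases when trades are added.

Let $\tilde H=Q^{-1}HQ^{-1}$ act pointwise on $L^2$. Its entries in the basis $(q_j)$ are $\tilde H_{jl}=w_j^THw_l$. The derivative of $V$ in the direction $H$ is $\mathcal A\tilde H\mathcal A^*$, and the law of $\tau$ does not involve $\Gamma$. Hence
\begin{equation}\label{fisher}
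\mathcal I(H)=\tfrac12\,\E\tr(M\tilde HM\tilde H).
\end{equation}
We use the orthonormal basis $\phi_s(t)=\sqrt{2/T}\sin(\xi_st)$ of $L^2[0,T]$, where $\xi_s=\pi s/T$ and $s\ge1$.

\begin{lemma}\label{reconstruct}
Let $dX=Q\,dB$ on an interval of length $\Delta$, with $Q$ any positive definite matrix. Let asset $i$ trade at rate $\lambda_i/2$, where $Q_{ii}+\sigma_i^2\le2\lambda_i$ and $\lambda_i\Delta\ge2$. Let $g$ be a square integrable $\mathbb R^N$-valued function with $\int g=0$. Then there is a linear combination $Z$ of the returns, with coefficients depending on the trade times and on independent coins, such that $Z-\ip gX$ is uncorrelated with $B$ and
\[
\E(Z-\ip gX)^2\le A\|g\|^2,\qquad A=2^{22}.
\]
\end{lemma}

\begin{proof}
Assign each trade of asset $i$ at random to one of $n_i=\lfloor\lambda_i\Delta/2\rfloor\ge\lambda_i\Delta/4$ slots. The slots contain independent Poisson processes of mean at least one. Each therefore has two or more trades with probability $\pi_i>1/4$. From each such slot $e$ choose an ordered pair of trades at random. Their times $t_e,t_e'$ are independent and uniform. Let $d_e=Y_i(t_e)-Y_i(t_e')$.

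Keep each pair independently with probability $p$, and call the result the $p$-sample. The \emph{design} means all times and coins. Let $\mathcal E_p(F)$ be the expected conditional variance of $F$ given the design and the $p$-sample. Consider the statement
\begin{equation}\label{induct}
\mathcal E_p(\ip gX)\le Ap^{-2}\|g\|^2\quad\text{whenever }\textstyle\int g=0 .
\end{equation}
It holds for small $p$, because $\Var\ip gX\le\Delta^2\|Q\|^2\|g\|^2$. Assuming it for $p/2$, we construct $Z$ from the $p$-sample with mean squared error at most $Ap^{-2}\|g\|^2$. This implies \eqref{induct} for $p$, and repeated doubling reaches $p=1$. (The recursion resembles repeated halving in randomized linear algebra \cite{CLMMPS}.)

\emph{Step 1: increments.} Put $a=2\sqrt A/p$ and $F=X_i(t)-X_i(t')$. Let $(\omega_j,q_j)$ be the eigenpairs of $Q$ and $h_j=\min(\Delta,a/\omega_j)$. Choose subintervals $I_j\ni t$ and $I_j'\ni t'$ of length $h_j$, and set
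\[
g_F=\sum_j(q_j)_i\,q_j\,(1_{I_j}-1_{I_j'})/h_j .
\]
Terms with $h_j=\Delta$ vanish, so $\|g_F\|^2\le2Q_{ii}/a$. The difference between a Brownian motion at a point and its average over an interval of length $h$ containing that point has variance at most $h/3$. Hence
\[
\Var(F-\ip{g_F}X)\le\tfrac43\sum_j(q_j)_i^2\omega_j^2h_j\le\tfrac43aQ_{ii}.
\]
By \eqref{induct} for $p/2$, we get $\mathcal E_{p/2}(F)\le2(\frac43+2)aQ_{ii}\le7aQ_{ii}$. Therefore
\begin{equation}\label{increment}
\mathcal E_{p/2}(F)+2\sigma_i^2\le28\sqrt A\,\lambda_i/p .
\end{equation}

\emph{Step 2: unbiased quadrature.} For a slot $e$ of asset $i$, let $\gamma_e=\Delta g_i(t_e)/(n_i\pi_ip)$ if it has a kept pair, and $\gamma_e=0$ otherwise. The signed measures
\[
\zeta_e=\gamma_e(\delta_{t_e}-\delta_{t_e'})-g_i(t)\,dt/n_i
\]
are independent. They have mean zero because $\int g_i=0$. Also $n_i\E\gamma_e^2\le16\|g_i\|^2/(\lambda_ip)$. Put $U_e=\gamma_ed_e-\ip{g_i}{X_i}/n_i$, which equals $\int X_i\,d\zeta_e$ plus noise.

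Color the slots red or blue by fair coins. Let $U_{\rm red}$ and $U_{\rm blue}$ be the corresponding sums of the $U_e$, and define
\[
Z=\sum_e\gamma_ed_e-\E[U_{\rm red}\mid\text{design, blue }d_e]-\E[U_{\rm blue}\mid\text{design, red }d_e],
\]
where only kept pairs are used. Then $Z-\ip gX$ is the sum of the two prediction residuals of $U_{\rm red}$ and $U_{\rm blue}$.

Fix the colors and the blue design. The conditional covariance of two distinct red $U_e$ given the blue returns is bilinear in their measures $\zeta_e$, so it averages to zero over the red design. The covariance of the red residual with any Wiener integral of $B$ is linear in these measures, so it averages to zero too. Since centering reduces a second moment, the average conditional variance of $U_e$ is at most that of $\gamma_ed_e$.

The blue pairs form a $p/2$-sample, which does not involve $e$ when $e$ is red. So by \eqref{increment}, the red residual has second moment at most
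\[
\sum_i\frac{16\|g_i\|^2}{\lambda_ip}\cdot\frac{28\sqrt A\,\lambda_i}{p}=448\sqrt A\,p^{-2}\|g\|^2 .
\]
The same holds for blue. Since $4\cdot448\le\sqrt A$, the induction is complete.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{info}]
Split the trades by fair coins into two independent Poisson samples, with operators $M_1,M_2\preceq M$. Put $\mu_{js}=\omega_j^2/(\omega_j^2+A\xi_s^2)$. For a finite sum $f=\sum f_{js}q_j\phi_s$, let $F=\int f^TdB$ and
\[
g=-\sum\mu_{js}f_{js}\,q_j\phi_s'/\omega_j .
\]
Then $\int g=0$, and integration by parts gives $\ip gX=\sum\mu_{js}f_{js}\int\phi_sq_j^TdB$. Lemma \ref{reconstruct} applies to each half because $\lambda_iT\ge m\ge2$. It gives $Z$ with
\[
\E FZ=\sum\mu_{js}f_{js}^2,\qquad
\E Z^2\le\sum\mu_{js}^2f_{js}^2\bigl(1+A\xi_s^2/\omega_j^2\bigr)=\sum\mu_{js}f_{js}^2 .
\]
Hence $\E\ip f{M_af}\ge2\E FZ-\E Z^2\ge\sum\mu_{js}f_{js}^2$ for $a=1,2$.

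The expression $\tr(M_1\tilde HM_2\tilde H)$ is increasing in each positive operator $M_a$. By independence,
\[
2\mathcal I(H)\ge\tr\bigl((\E M_1)\tilde H(\E M_2)\tilde H\bigr)\ge\sum_{j,l}\tilde H_{jl}^2\sum_s\mu_{js}\mu_{ls}.
\]
For $s\le T\min(\omega_j,\omega_l)$, both factors are at least $(1+A\pi^2)^{-1}$. There are at least $\frac T2\min(\omega_j,\omega_l)$ such $s$, which proves the bound.
\end{proof}

\section{Upper Bound on the Information}\label{appUp}
Let $\mu$ be the intensity measure of $\tau$ on $\{1,\dots,N\}\times[0,T]$. For a function $y$ on this set, $y_\tau$ is the vector of its values at the trades, and $\|y\|^2=\sum_i\int_0^Ty(i,t)^2dt$.

\begin{lemma}\label{cavity}
Let $U$ be a centered Gaussian process with continuous covariance, independent of $\tau$. Observe it at the points of $\tau$ with independent Gaussian noise of variances $\eta_i>0$. Let $V_U$ be the covariance matrix of the observations given $\tau$. For $z=(i,t)$ put $v(z)=\eta_i+\Var(U(z)\mid\tau,\text{ observations})$. Then for every bounded deterministic $y$,
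\[
\E\bigl[y_\tau^TV_U^{-1}y_\tau\bigr]\le\int y(z)^2\,\E\bigl[1/v(z)\bigr]\,\mu(dz).
\]
\end{lemma}

\begin{proof}
We use the Mecke formula $\E\sum_{z\in\tau}F(z,\tau)=\int\E F(z,\tau\cup\{z\})\,\mu(dz)$ and its analogue for ordered pairs of distinct points \cite[Ch.~4]{LP}.

When $z$ is added to $\tau$, the new diagonal entry of the inverse covariance is $1/v(z)$. So the diagonal terms of the quadratic form contribute exactly the right side.

Let $\chi$ be the conditional covariance kernel of $U$ given the observations at $\tau$. When $z$ and $z'$ are added, the new $2\times2$ block of the inverse is the inverse of their conditional covariance matrix. Its off diagonal entry is
\[
-\frac{\chi(z,z')}{v(z)v(z')-\chi(z,z')^2}=-\sum_{p\ge0}\frac{\chi(z,z')^{2p+1}}{v(z)^{p+1}v(z')^{p+1}} .
\]
The series converges uniformly since $\min_i\eta_i>0$. By the Schur product theorem, each term of the sum is a positive semidefinite kernel. The integral of the entry against $y(z)y(z')\mu(dz)\mu(dz')$ is therefore at most zero.
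\end{proof}

Assume \eqref{normal} and fix $0<\theta\le1/4$. For $K\ge1$ let $U^K$ be the stationary Gaussian process with covariance $Qe^{-KQ|t-t'|}/(2K)$. Its spectral density is $Q^2(\xi^2+K^2Q^2)^{-1}$. Let $V_K$ and $v_K$ be the quantities in Lemma \ref{cavity} for $U^K$ and $\eta_i=\sigma_i^2+\theta\lambda_i$.

\begin{lemma}\label{boot}
For $K_0=8\log(1/\theta)$ and every bounded deterministic $y$,
\[
\E\bigl[y_\tau^TV_{K_0}^{-1}y_\tau\bigr]\le64\log(1/\theta)\,\|y\|^2 .
\]
\end{lemma}

\begin{proof}
Put $L_K=\sup_{(i,t)}\lambda_i\E[1/v_K(i,t)]\le1/\theta$. By Lemma \ref{cavity},
\begin{equation}\label{LK}
\E\bigl[y_\tau^TV_K^{-1}y_\tau\bigr]\le L_K\|y\|^2 .
\end{equation}
Fix $z=(i,t)$ and let $y$ be the covariance function of $U^K$ with $U^K(z)$. Then
\[
\|y\|^2\le\int_{\mathbb R}\frac{(Q^2e^{-2KQ|u|})_{ii}}{4K^2}\,du=\frac{Q_{ii}}{4K^3}\le\frac{\lambda_i}{4K^3}.
\]
By \eqref{normal},
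\[
v_K(z)=\eta_i+\frac{Q_{ii}}{2K}-y_\tau^TV_K^{-1}y_\tau\ge\frac{\lambda_i}{2K}-y_\tau^TV_K^{-1}y_\tau .
\]
Markov's inequality and \eqref{LK} now give $\Pr(\lambda_i/v_K(z)>4K)\le L_K/K^2$.

The spectral density decreases in $K$, and $v_K$ is a minimal linear prediction error. Hence $v_K\ge v_{K'}$ for $K'\ge K$. Let $L^*=\sup_{K\ge K_0}L_K/K$, which is finite. For $K'\ge K\ge K_0$ we obtain
\[
\Pr(\lambda_i/v_K(z)>4K')\le L^*/K'.
\]
Since $\lambda_i/v_K\le1/\theta$, integrating this tail gives $L_K\le4K+4L^*\log(1/\theta)$. Dividing by $K$ yields $L^*\le4+L^*/2$. Thus $L_{K_0}\le8K_0$, and \eqref{LK} completes the proof.
\end{proof}

\begin{lemma}\label{trace}
Under \eqref{normal} with $m\ge2$, every $u\in\mathbb R^N$ satisfies
\[
\E\sum_{s\ge1}\ip{u\phi_s}{M\,u\phi_s}\le CT\sqrt{\log n}\;u^TQu .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that all trade times are at least $h=T/n^4$ apart. Counting close pairs gives $\Pr(\Omega^c)\le n^{-2}$. The sum is at most $|u|^2|\tau|$ and $\E|\tau|^2\le2n^2$. So $\Omega^c$ contributes at most $\sqrt2|u|^2\le Tu^TQu$.

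A linear combination of returns has the form $a^TY_\tau$, where the weights $a_z$ sum to zero within each asset. Let $F(t)$ be the sum of $a_ze_i$ over the trades $z=(i,t')$ with $t'>t$. This step function vanishes before the first trade and after the last, and $\Var(a^TX_\tau\mid\tau)=\int|QF|^2$. We bound this variance below in two ways. First, Plancherel's identity and $Q^2/\xi^2\succeq Q^2(\xi^2+K^2Q^2)^{-1}$ show that it is at least $\Var(a^TU^K_\tau\mid\tau)$. Second, the jumps of $F$ are $-a_ze_i$, so on $\Omega$
\[
\int|QF|^2\ge\frac h4\sum_za_z^2(Q^2)_{ii}\ge\frac{h\omega_1}4\sum_za_z^2Q_{ii}.
\]
Take $\theta=1/(4n^4)\le h\omega_1/4$. Adding the noise and averaging the two bounds gives $\Var(a^TY_\tau\mid\tau)\ge\frac12a^TV_{K_0}a$ on $\Omega$.

If $y$ is any primitive of $Qf$, it follows that on $\Omega$
\[
\ip f{Mf}=\sup_a\bigl\{2a^Ty_\tau-\Var(a^TY_\tau\mid\tau)\bigr\}\le2y_\tau^TV_{K_0}^{-1}y_\tau .
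\]
For $f=u\phi_s$, choose the primitive with mean zero, for which $\|y\|^2=|Qu|^2/\xi_s^2$. Lemma \ref{boot} gives
\[
\E\,1_\Omega\ip{u\phi_s}{M\,u\phi_s}\le C\log n\,|Qu|^2/\xi_s^2 .
\]
Apply this to the part of $u$ spanned by the $q_j$ with $\omega_j^2\log n\le\xi_s^2$, and apply $M\preceq I$ to the rest. We get
\[
\E\,1_\Omega\ip{u\phi_s}{M\,u\phi_s}\le C\sum_j(q_j^Tu)^2\min\bigl(1,\omega_j^2\log n/\xi_s^2\bigr).
\]
Now sum over $s$, using $\sum_{s\ge1}\min(1,b^2/s^2)\le2b$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{info}]
Write $\tilde H=D+D^T$ with $D$ upper triangular in the basis $(q_j)$. Since $M\preceq I$,
\[
\tr(M\tilde HM\tilde H)\le4\|M^{1/2}D\|_{HS}^2=4\sum_l\sum_s\ip{Dq_l\phi_s}{M\,Dq_l\phi_s}.
\]
By Lemma \ref{trace}, the expectation is at most $CT\sqrt{\log n}\sum_{j\le l}\omega_j\tilde H_{jl}^2$. This is at most $C\sqrt{\log n}\,\mathcal J(H)$.
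\end{proof}

\begin{proof}[Proof of sharpness]
For $N=1$ and $\sigma_1=0$, we have $\mathcal I(H)\le n\tilde H^2/2=4\mathcal J(H)$.

For the other bound take two noise free assets with unit rates, unit variances and correlation $1-\delta$. Let $T=1/\delta\to\infty$ and $\tilde H=q_1q_1^T$. By \eqref{explicit}, $\mathcal J(H)\asymp T\sqrt\delta$. The direction $q_1$ corresponds to the spread $X_1-X_2$, which has variance $2\delta$ per unit time.

Divide time into cells of length two. Call a cell useful if asset 1 trades in its first half, first at time $t$, and the next trade of asset 2 is at $t+g$ with $g\le1$. The difference of the two prices is the spread at $t$ plus an error of variance $g$. These errors are independent across cells. In a group of $h$ cells, average over the useful cells with weights proportional to $1/g$. The error then has variance $1/\sum g^{-1}$. The variable $\min(1/g,\sqrt h)1_{\rm useful}$ has mean at least $c\log h$ and second moment at most $C\sqrt h$. By Chebyshev's inequality, $\sum g^{-1}\ge ch\log h$ with probability at least $1/2$ for large $h$.

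Take three consecutive groups and subtract the first average from the third. The result is a linear combination of returns. It equals an integral against the spread, of variance at least $4\delta h$, plus an error. With probability at least $1/4$, the error variance is at most $C/(h\log h)$. Choose $h$ to be a large constant times $(\delta\log(1/\delta))^{-1/2}$, so that this is at most $2\delta h$. The normalized integrand $f$ then has $\ip f{Mf}\ge1/2$. Disjoint triples of groups give orthonormal $f$ in the direction $q_1$. By \eqref{fisher}, $\mathcal I(H)\ge cT/h\ge c\sqrt{\log n}\,\mathcal J(H)$.
\end{proof}

\section{Derivation of the Minimax Lower Bound}\label{appMinimax}
The following lemma is a version of the Fourier matching construction in \cite{CJ,JR}.

\begin{lemma}\label{match}
For $b\ge1$ and $\vartheta>0$ there are probability laws $S_+,S_-$ on $\mathbb R$, each with mass at most $Cb^2\vartheta$ outside zero, such that
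\[
\mathrm{TV}\bigl(\mathcal N(0,1+\vartheta)*S_-,\ \mathcal N(0,1)*S_+\bigr)\le C\vartheta e^{-b^2/4}.
\]
\end{lemma}

\begin{proof}
Fix a smooth even function $\psi$ of compact support that equals one on $[-1,1]$. The signed measure $\Lambda=\Lambda_+-\Lambda_-$ with Fourier transform $-\frac12\xi^2\psi(\xi/b)$ has mass zero and total variation $Cb^2$. Let $S_\pm$ be compound Poisson with L\'evy measures $\vartheta\Lambda_\pm$.

For $0\le t\le\vartheta$, convolve $\mathcal N(0,1+t)$ with the compound Poisson law of L\'evy measure $t\Lambda_-+(\vartheta-t)\Lambda_+$. This interpolates between the two laws in the statement. The derivative of its density in $t$ is a probability measure convolved with the function $f$ given by
\[
\hat f(\xi)=-\tfrac12\xi^2\bigl(1-\psi(\xi/b)\bigr)e^{-\xi^2/2}.
\]
Finally, $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le Ce^{-b^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
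Assume \eqref{normal}. It is enough to prove the two terms separately.

\emph{Dimension.} Take no jumps. By a volume argument, the unit ball of $\mathbb R^N$ contains a set of at least $16^N$ points at mutual distance at least $1/16$. For $u$ in this set and $\alpha\le1/4$, let
\[
\tilde H_u=\alpha(q_1u^T+uq_1^T),\qquad\Gamma_u=Q(I+\tilde H_u)Q .
\]
Then $\|\tilde H_u\|\le1/2$, and $\|\tilde H_u-\tilde H_{u'}\|\ge\alpha/16$ for $u\ne u'$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$, the Gaussian divergence formula and Theorem \ref{info} give
\[
\mathrm{KL}(\Gamma_u\,\|\,\Gamma)\le\mathcal I(\Gamma_u-\Gamma)\le C\alpha^2m\sqrt{\log n}.
\]
Choose $\alpha=c\min\{1,(N/(m\sqrt{\log n}))^{1/2}\}$, so that this is at most $N\log2$. By Fano's inequality, any rule for identifying $u$ fails with probability at least $1/2$ for some $u$. An estimate with $d(\hat\Gamma,\Gamma_u)<\alpha/48$ identifies $u$, which proves the first term.

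\emph{Jumps.} Let $k\ge1$, let $u$ be a unit vector, and put $\Gamma'=Q(I+\alpha uu^T)Q$ with $\alpha\le1/2$. Condition on $\tau$. The trades divide $[0,T]$ into gaps of lengths $\Delta_l$. A jump $Qu$ inside gap $l$ adds a fixed vector $h_l$ to the returns. We ignore gaps with $h_l=0$. Under $\Gamma'$ the returns have covariance $V+\alpha\sum_l\Delta_lh_lh_l^T$. Put $a_l^2=h_l^TV^{-1}h_l$ and $\vartheta_l=\alpha\Delta_la_l^2$. By Parseval's identity and Lemma \ref{trace},
\[
\E\sum_l\vartheta_l=\alpha\,\E\sum_s\ip{u\phi_s}{M\,u\phi_s}\le C\alpha T\sqrt{\log n}\;u^TQu .
\]

At the midpoint of each gap place an independent jump $\varsigma_lQu/a_l$. Here $\varsigma_l$ has the law $S_+$ under $\Gamma$ and $S_-$ under $\Gamma'$, taken from Lemma \ref{match} with $\vartheta=\vartheta_l$. Since $V\succeq h_lh_l^T/a_l^2$, the law $\mathcal N(0,V)$ has a standard normal multiple of $h_l/a_l$ as a convolution factor. We can therefore pass from one model to the other one gap at a time. Their total variation distance is at most $Ce^{-b^2/4}\,\E\sum_l\vartheta_l$.

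Choose
\[
b^2=C\log(k+2),\qquad\alpha=\min\Bigl\{\frac12,\ \frac{ck}{b^2T\sqrt{\log n}\;u^TQu}\Bigr\}.
\]
The distance is then at most $1/8$, and the expected number of jumps in each model is at most $k/16$. Deleting all jumps after the first $k$ changes each law by at most $1/16$. We obtain two admissible models at distance at most $1/4$. The events $d(\hat\Gamma,\Gamma)<\alpha/3$ and $d(\hat\Gamma,\Gamma')<\alpha/3$ are disjoint, so one of them fails with probability at least $3/8$ under its own model. Taking $u=q_1$ proves the second term.
\end{proof}

If $u$ is proportional to $Q^{-1}e_i$, only asset $i$ jumps, and $u^TQu=(Q^{-1})_{ii}/(Q^{-2})_{ii}$. For some $i$ this is at most $\sum_j\omega_j^{-1}/\sum_j\omega_j^{-2}$. The latter is of order $\omega_1$ when half of the $\omega_j$ are, which proves the statement following Theorem \ref{lower}.

\section{Accuracy of the Algorithms}\label{appAlg}
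Set $C_0=24\pi\sqrt A$. We use a $1/4$-net of the unit sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net \cite[Ch.~4]{Vershynin}. The coins that split the trades are included in $\mathcal F_0$.

\subsection{Algorithm \ref{pass}}
The following condition depends only on $G$, the trade times and the coins:
\begin{equation}\label{design}
\Bigl\|\frac1\ell\sum_bR_{b,a}\Bigr\|\le\frac1{16},\qquad a=1,2 .
\end{equation}

\begin{lemma}\label{designlemma}
Let $G^*=G_\nu(\Gamma^*)$ with $\Gamma^*$ deterministic, and let $\ell\ge C(N+x)$. With probability at least $1-e^{-x}$, condition \eqref{design} holds for all $G$ with $G^*/3\preceq G\preceq3G^*$.
\end{lemma}

\begin{proof}
Rescale the assets so that $\Sigma(\Gamma^*)=I$, and let $Q=(G^*)^{1/2}$. Then $\nu I\preceq Q\preceq(\Gamma^*)^{1/2}+\nu I$. Hence $Q_{ii}+\sigma_i^2\le\lambda_i+\nu\le2\lambda_i$, and $\lambda_i\Delta\ge C_0\ge2$.

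Let $R^*_{b,a}$ be the conditional covariances for $G^*$. For a unit vector $u$, apply Lemma \ref{reconstruct} with $g=-\varphi_b'Q^{-1}u$. This gives
\[
\E\,u^TR^*_{b,a}u\le A\pi^2/(\Delta\nu)^2=1/576 .
\]
The variables $u^TR^*_{b,a}u$ lie in $[0,1]$ and are independent across blocks. Hoeffding's inequality on the net gives $\|\ell^{-1}\sum_bR^*_{b,a}\|\le1/144$ for both $a$, with the stated probability.

If $G\preceq3G^*$, the error variance of any linear predictor is at most three times larger under $G$ than under $G^*$. Normalizing by $G\succeq G^*/3$ costs another factor of three. This proves \eqref{design}.
\end{proof}

\begin{lemma}\label{passlemma}
Condition on $\mathcal F_t$, where $t$ is the start of the window and $G$ is $\mathcal F_t$-measurable. Suppose that $\Gamma\preceq G$, that \eqref{design} holds, and that $\ell\ge N+k+x$. With probability at least $1-e^{-x}$,
\[
\|G^{-1/2}(\hat\Gamma-\Gamma)G^{-1/2}\|\le C\left(\sqrt{\frac{N+x}\ell}+\frac k\ell\log\frac{e\ell}k\right).
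\]
\end{lemma}

\begin{proof}
In the working model, $z_{b,a}$ has covariance at most $I$ and $Z_b-z_{b,a}$ has covariance $R_{b,a}$. For a unit vector $u$ it follows that
\[
\|\Psi_{b,a}^Tu\|_{L^2}\le1,\qquad\|\Psi_{b,a}^Tu-\varphi_bu\|_{L^2}^2\le u^TR_{b,a}u .
\]
By the Cauchy--Schwarz inequality and \eqref{design},
\[
|u^T(\mathcal L(H)-H)u|\le\frac{\|H\|}\ell\sum_{b,a}(u^TR_{b,a}u)^{1/2}\le\frac{\|H\|}2 .
\]
Thus $\mathcal L$ is invertible on symmetric matrices, and $\|\mathcal L^{-1}(H)\|\le2\|H\|$.

Let $z^\circ_{b,a}$ be the values computed from the prices with $J$ removed. Let $S^\circ$ be the matrix $S$ formed from these values, with no block discarded. The $z^\circ_{b,a}$ are centered Gaussian and independent across blocks. Their covariance is at most $I$, since $\Gamma\preceq G$ and the noise variances are at most $\sigma_i^2$. The two halves have independent noise, so $\E S^\circ=\mathcal L(G^{-1/2}\Gamma G^{-1/2})$. Bernstein's inequality on the net gives
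\[
\|S^\circ-\E S^\circ\|\le C\sqrt{(N+x)/\ell}
\]
with probability at least $1-e^{-x}/2$.

Let $\rho^\circ$ be the value of $\rho(\emptyset)$ for the $z^\circ_{b,a}$. We have $\E\exp(\frac18\sum_a(u^Tz^\circ_{b,a})^2)\le\sqrt2$. A union bound over the net and the $\binom\ell k$ sets of blocks gives
\[
\rho^\circ\le C\bigl(N+x+k\log(e\ell/k)\bigr)
\]
with probability at least $1-e^{-x}/2$.

A block without a jump has $z_{b,a}=z^\circ_{b,a}$. Some set of $k$ blocks contains all blocks with jumps, so the chosen set has $\rho(\mathcal D)\le\rho^\circ$. The sums $S$ and $S^\circ$ differ by at most $k$ retained terms with jumps and at most $2k$ terms of $S^\circ$. Since $\pm(z_1z_2^T+z_2z_1^T)\preceq z_1z_1^T+z_2z_2^T$, we get $\|S-S^\circ\|\le3\rho^\circ/(2\ell)$. Applying $\mathcal L^{-1}$ completes the proof.
\end{proof}

\subsection{Algorithm \ref{full}}
\begin{proof}[Proof of Theorem \ref{upper}]
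Since $\omega_1\le\min_i\lambda_i$, the list of frequencies contains some $\nu_*\in(\omega_1/2,\omega_1]$. Consider a listed frequency $\nu=2^h\nu_*$ with $h\ge0$. Each of its first $r$ windows has at least $c2^hm/r$ blocks, and the last has at least $c2^hm$. Define a deterministic sequence by
\[
\Gamma_0^*=\Gamma_0,\qquad\Gamma_j^*=\Gamma+G_\nu(\Gamma^*_{j-1})/8 .
\]

Apply Lemma \ref{designlemma} in window $j$ with $\Gamma^*=\Gamma^*_{j-1}$, for $1\le j\le r+1$. Apply Lemma \ref{passlemma} whenever its hypotheses hold. In both lemmas use the parameter $x+h+2+\log r$ for the first $r$ windows and $x+h+2$ for the last. The total failure probability is at most $4\sum_{h\ge0}e^{-x-h-2}\le e^{-x}$. We work outside this event. By the assumption on $m$, the bound in Lemma \ref{passlemma} is at most $1/(16r)$ in the first $r$ windows. In the last window it is at most
\[
\epsilon=C\left(\sqrt{\frac{N+x}m}+\frac km\log\frac{em}k\right)\le\frac1{32}.
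\]

We show by induction that for $0\le j\le r$,
\begin{equation}\label{track}
\Gamma\preceq\Gamma_j,\qquad e^{-j/r}\Gamma_j^*\preceq\Gamma_j\preceq e^{j/r}\Gamma_j^* .
\end{equation}
This is clear for $j=0$. If it holds for $j$, Proposition \ref{fixed} shows that $G=G_\nu(\Gamma_j)$ is within a factor $e^{j/r}<3$ of $G_\nu(\Gamma_j^*)$. So \eqref{design} holds and Lemma \ref{passlemma} applies to the next window. For $j<r$ it gives
\begin{equation}\label{step}
\Gamma+\Bigl(1-\frac1{2r}\Bigr)\frac G8\preceq\Gamma_{j+1}\preceq\Gamma+\Bigl(1+\frac1{2r}\Bigr)\frac G8,
\end{equation}
which implies \eqref{track} for $j+1$. For $j=r$ it shows that the last pass satisfies $-\epsilon G\preceq\hat\Gamma-\Gamma\preceq\epsilon G$.

Now take $\nu=\nu_*$, so that $\nu^2\Sigma(\Gamma)\preceq\Gamma$. If $\Gamma_j\preceq a\Gamma$ with $a\ge1$, Proposition \ref{fixed} gives $G\preceq2a\Gamma$. Then \eqref{step} gives $\Gamma_{j+1}\preceq(1+a/2)\Gamma$. Starting from $a=\kappa$, we reach $\Gamma_r\preceq3\Gamma$. The last pass therefore has $G\preceq6\Gamma$ and $\hat\Gamma\succeq(\frac16-\frac1{32})G\succeq G/8$.

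Hence the algorithm stops at some $\nu\ge\nu_*$. At that frequency $G\preceq8\hat\Gamma\preceq8\Gamma+G/4$, so $G\preceq11\Gamma$. It follows that $d(\hat\Gamma,\Gamma)\le11\epsilon$.
\end{proof}

\end{document}
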